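# Arbitrarily Small Losses Make Bounded Risk-Sensitive Markov Games Uncomputable: A Sharp Reward Threshold for Nested Prospect-Theoretic Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bounded risk-sensitive Markov game, a quantal level-$k$ agent applies cumulative prospect theory (CPT) at every step of a discounted recursion. Tian, Sun and Tomizuka showed that value iteration solves this problem when all rewards are at least $1$. We show that, for computing the limit of the finite-horizon values, this bound can be lowered to $0$ and no further.

Fix any rational gain exponent, gain weighting parameter and discount factor in $(0,1)$, any loss parameters, and any $r>0$. We construct a finite game with rational rewards in $[-r,r]$, two of which form the input. On a computable sequence of inputs, value iteration from zero converges at every state, yet no algorithm approximates its limit to within a constant independent of $r$. The agent's policy and the likelihood of a one-step demonstration are also inapproximable. In a variant of the game, convergence itself is undecidable. These are worst-case results and use exactly specified rewards.

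## 1 Introduction

Discounting usually makes infinite-horizon planning computable: one solves a long finite horizon and bounds the remainder. The bounded risk-sensitive Markov game (BRSMG) of Tian, Sun and Tomizuka (2021) replaces the expectation in each backup by a CPT value. Their Theorem 1 proves convergence of value iteration when every reward is at least $R_{\min}=1$, and their reward learning algorithm calls this solver in each iteration.

That hypothesis removes losses from a theory built on the distinction between gains and losses. In their navigation example, even a collision earns a positive reward. It is therefore natural to ask how far $R_{\min}$ can be lowered, by any algorithm.

In this work, we show that the threshold for computability is exactly $0$. Below it, the horizon limit can exist and still be impossible to approximate. This happens in a fully observed game of fixed size, against a uniformly random opponent, at every level $k\ge1$.

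The proof makes value iteration run a counter program. The Bellman operator is monotone and has no minimizing player, so it offers neither subtraction nor an exact minimum. Every backup also distorts the values through a power function. We therefore store the counters in the prime factorization of a *time index* of the iteration. An instruction takes a pulse at time $\tau$ and returns it at time exactly $\kappa\tau$. Probability weighting supplies the concavity that this delay requires.

**Contributions.** For rational gain parameters and discount factor in $(0,1)$, we prove the following.

1. With arbitrarily small rational rewards of both signs, the horizon limit cannot be approximated, even when it is promised to exist (Theorem 2). With nonnegative rewards it is computable (Theorem 1).
2. Policies and demonstration likelihoods inherit this lower bound. Moreover, no effectively checkable condition characterizes convergence (Corollary 1).
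3. Exact rewards are needed. If the loss exponent is below $1$ and the parameters and opponent's policy are computable, a random shift of the rewards almost surely makes the upper limit computable (Theorem 3).

The lower bound concerns the horizon limit, not the task of finding an arbitrary solution of the Bellman equation. It does not cover linear utility or linear probability weighting on gains.

## 2 Related Work

**Nested CPT.** Lin and Marcus (2013) and Lin, Jie and Marcus (2018) developed dynamic programming with nested CPT. Ramasubramanian et al. (2021) studied learning algorithms for it under regularity assumptions on the utilities. Like Tian et al. (2021), these works give sufficient conditions for convergence. For a different recursive utility, Guo and He (2021) showed that negative gain–loss terms can destroy existence or uniqueness. We know of no earlier uncomputability result for nested CPT. Theorem 1 is a standard subhomogeneity argument (see Marinacci and Montrucchio 2010), included to locate the threshold.

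**Lower bounds for planning.** When CPT is applied once to a weighted reachability objective, the value can be approximated in exponential time (Brihaye et al. 2025). For ordinary value iteration, deciding the optimal action at a horizon given in binary is EXPTIME-complete (Balaji et al. 2019), and Varonka and Watanabe (2025) studied exact reachability. Exact threshold problems are undecidable for discounted POMDPs (Madani, Hanks and Condon 2003) and discounted non-rectangular robust MDPs (Suilen and Pérez 2026). In both of these discounted models, the value can still be approximated to any precision. Our result rules out approximation as well.

**Computation by dynamical systems.** Recurrent networks with signed weights simulate Turing machines (Siegelmann and Sontag 1995), and analytic maps can have uncomputable basins of attraction (Graça and Zhong 2015). Those maps are not constrained to be monotone. We borrow several general ideas:

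- prime-power encodings (Minsky 1967; Conway 1972);
- computing near a fixed point of a smooth nonlinearity (Kilian and Siegelmann 1996);
- shrinking the state as the simulation proceeds (Blondel et al. 2001);
- complementary signals in monotone circuits (Goldschlager 1977);
- computing by collisions of signals (Durand-Lose 2005).

## 3 Preliminaries

### 3.1 Cumulative Prospect Theory

We use the functional forms of Tversky and Kahneman (1992). The utility is $u(x)=x^\alpha$ for $x\ge0$ and $u(x)=-\lambda(-x)^\beta$ for $x<0$. The gain weight is
$$w^+(p)=\frac{p^\gamma}{(p^\gamma+(1-p)^\gamma)^{1/\gamma}},$$
and $w^-$ is the same function with $\delta$ in place of $\gamma$. Here $\lambda>0$ and $\alpha,\beta,\gamma,\delta\in(0,1]$. As in the BRSMG model, the weights are assumed nondecreasing. For a finitely supported $X$,
$$\mathbb{CPT}(X)=\int_0^\infty w^+\big(\mathbb P(u(X)>z)\big)\,dz-\int_0^\infty w^-\big(\mathbb P(u(X)<-z)\big)\,dz .$$

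This functional is continuous and monotone. Since $0<w^\pm(p)<1$ for $0<p<1$, it is strictly increasing in each outcome of a lottery with at most two outcomes. A fair lottery between gains $x,x'$ has value $M(x^\alpha,x'^\alpha)$, where
$$M(X,Y)=\omega\max(X,Y)+(1-\omega)\min(X,Y),\qquad \omega=2^{1-\gamma-1/\gamma}.$$
Note that $\omega<1/2$ when $\gamma<1$.

### 3.2 Bounded Risk-Sensitive Markov Games

A game has a finite state set $\mathcal S$, finite action sets, a deterministic transition map $\mathcal T$, a reward function for each of two agents, and a discount factor $\tilde\gamma\in(0,1)$. A level-$0$ agent plays a softmax of its one-step reward. A level-$k$ agent with reward $R$ draws the opponent's action $a'$ from the opponent's level-$(k-1)$ policy. Its horizon-$m$ values are given by $V_0=0$ and
$$Q_m(s,a)=\mathbb{CPT}\big[R(s,a,a')+\tilde\gamma V_{m-1}(\mathcal T(s,a,a'))\big],\qquad V_m(s)=\max_aQ_m(s,a). \tag{1}$$

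We write $V_m=\mathcal BV_{m-1}$. The infinite nested objective is $V^*=\lim_mV_m$, when this limit exists. The policy is then $\pi^*(s,a)\propto\exp Q^*(s,a)$, where $Q^*=\lim_m Q_m$.

In our constructions the opponent has $N$ actions and reward $0$, so it plays uniformly at every level. The agent's actions can therefore be any lotteries whose probabilities are multiples of $1/N$. We write $[\rho\to s]$ for the action that surely pays $\rho$ and moves to $s$. A sink $\bot$ has only the action $[0\to\bot]$, so its value is always $0$. We let action sets depend on the state; duplicating actions removes this dependence without changing any value.

### 3.3 Counter Programs

Minsky (1967) showed that two counters suffice for universal computation. In particular, there is a program of increments, decrements and zero tests for which
$$\mathcal H=\{n\ge1:\text{the program halts from counters }(n,0)\}$$
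is recursively enumerable but undecidable.

Store the counters $(n_1,n_2)$ in an integer $\tau=3^{n_1}4^{n_2}5^i7^{i'}$, where $i,i'$ are irrelevant. The increments multiply $\tau$ by $3$ and by $4$. The decrements multiply it by $7/3$ and twice by $5/2$. A test multiplies by $3$, then by $7/3$, and branches on $\tau\bmod6$.

This gives a *multiplier program*. Instruction $j$ multiplies $\tau$ by some $\kappa_j\in\{7/3,5/2,3,4\}$ and passes to $\mathrm{next}(j,b)$, where $b$ is the new $\tau$ modulo $6$. The successor is an instruction or "halt". Started at instruction $j_0$ with $\tau=3^n$, the program keeps $\tau$ integral, and it halts exactly when $n\in\mathcal H$.

## 4 The Forward Policy Design Problem

### 4.1 The Reward Threshold

**Theorem 1.** *Let $\alpha<1$ and let all rewards be nonnegative. Then $V^*$ exists at every level. If the rewards are rational and the parameters are computable, then $V^*$ and $\pi^*$ are computable to any precision.*

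*Proof.* Use induction on the level, so that the opponent's policy has full support. Since $\mathcal B$ is monotone and $\mathcal B0\ge0$, the iterates increase. They are bounded by $U=\max\{1,R_{\max}/(1-\tilde\gamma)\}$, so they converge to a fixed point $V^*$.

An action has positive value exactly when one of its outcomes is positive. Thus the support of $V_{m+1}$ is determined by that of $V_m$, and it stabilizes by $m=|\mathcal S|$ at a computable set $P$. Choose $c\ge1$ with $cV_{|\mathcal S|}\ge U$ on $P$. Then $V^*\le cV_{|\mathcal S|}$.

For all $c\ge1$ and $V\ge0$, nonnegativity of the rewards gives $\mathcal B(cV)\le c^\alpha\mathcal BV$. Hence
$$V_{|\mathcal S|+j}\le V^*\le c^{\alpha^j}V_{|\mathcal S|+j},$$
which is an effective error bound. ∎

Our main result shows that no negative lower bound on the rewards suffices. Let
$$\bar v=\tilde\gamma^{\alpha/(1-\alpha)}.$$

**Theorem 2.** *Let $\alpha,\gamma,\tilde\gamma\in(0,1)$ and $r>0$ be rational, and let the loss parameters be arbitrary. There are computable sequences of games $(\mathcal G_n)$ and $(\mathcal G'_n)$ with the following properties, at every level $k\ge1$.*

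1. *All rewards are rational and lie in $[-r,r]$. Within each sequence, the games differ only in the rewards of two actions.*
2. *In $\mathcal G_n$, iteration (1) converges at every state. At a fixed state $s^\star$, the limit is $\bar v$ if $n\in\mathcal H$ and $0$ otherwise.*
3. *In $\mathcal G'_n$, iteration (1) converges if and only if $n\notin\mathcal H$.*

For example, take the Tversky–Kahneman estimates $\alpha=0.88$ and $\gamma=0.61$, with $\tilde\gamma=0.99$. It is then undecidable whether the value is $0$ or about $0.93$.

We first build gates from game states, then wire them into a network that runs the multiplier program, and finally assemble the game.

### 4.2 Gates with Rational Rewards

A *gadget of length $L$* is an acyclic collection of states with one output action. Every path from that action either enters $\bot$ or reaches an input state after exactly $L$ steps. The value $Q_m$ of the output is therefore a function of $V_{m-L}$ at the inputs.

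Signals will be small deviations from a base value $v$. Each gadget must reproduce $v$ exactly, although the decision weights are generally irrational.

**Lemma 1.** *There are an even $N$, integers $D,L_1\ge1$, a number $\theta_1\in(0,1)$, and a rational $v\in(0,\min\{1,r/2\})$ with $\xi=v^{1/\alpha}$ rational, such that the following holds. Let $\Gamma$ be the group of $D$-th powers of positive rationals. For every $g\in\Gamma$ with $g\ge2^{-D}$ and each $\mathrm{op}\in\{\max,M\}$, some gadget of length $L_1$ with rational rewards in $[-r,r]$ maps inputs $v+X,\,v+Y$ to*
$$v+\theta_1\,g\,\mathrm{op}(X,Y)+O(X^2+Y^2)\qquad\text{as }(X,Y)\to0 .$$

*Proof.* Write $\alpha=\alpha_1/\alpha_2$ and $\gamma=\gamma_1/\gamma_2$ in lowest terms, and put $\mu=\gamma_1\gamma_2$. Take $v$ to be the $\alpha_1$-th power of a small positive rational.

For an odd integer $\nu$ to be chosen, let $N=1+\nu^{\gamma_2}$. Then
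$$W:=w^+(1/N)=N^{1-\gamma}(1+\nu^{\gamma_1})^{-1/\gamma}.$$
So $W^\mu$ is rational, and $W\le N^{-\gamma}\to0$ as $\nu\to\infty$.

*A chain.* Let $\mu'$ be the largest divisor of $\mu$ coprime to $\alpha_1\alpha_2$. Both $\alpha_1$ and $\alpha_2$ are units modulo $\mu'(\alpha_2-\alpha_1)$, so this modulus divides $\alpha_2^J-\alpha_1^J$ for some $J\ge1$. Put
$$I=2\mu+J,\qquad A=\alpha^I,\qquad D=\alpha_2^I-\alpha_1^I .$$

Take states $s_1,\dots,s_I$. For $l\ge2$, state $s_l$ pays $0$ and moves to $s_{l-1}$. When $\mu<l\le\mu+J$, it makes this move only with probability $1/N$ and otherwise moves to $\bot$. A value $x^\alpha$ at $s_1$ then produces the value $Cx^A$ at $s_I$, where
$$C=\tilde\gamma^{\,\alpha+\dots+\alpha^{I-1}}\;W^{\,\alpha^\mu+\dots+\alpha^{\mu+J-1}} .$$

In $c:=C^{\alpha_2^I}$, the exponent of $\tilde\gamma$ is an integer. The exponent of $W$ is
$$\alpha_1^\mu\alpha_2^{\mu+1}\,\frac{\alpha_2^J-\alpha_1^J}{\alpha_2-\alpha_1},$$
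a multiple of $\mu$. Hence $c$ is rational.

Choose integers $e,e'$ with $1+e\alpha_1^I=e'\alpha_2^I$. For any rational $y>0$, the rational number $x=c^ey^{-\alpha_2^I}$ satisfies
$$Cx^A=c^{e'}y^{-\alpha_1^I}\in\mathbb Q,\qquad Cx^{A-1}=c^{e'-e}y^D. \tag{2}$$

*The gadget.* Let $\varphi(X)=(\xi+\tilde\gamma X)^\alpha-v$, so that $\varphi(0)=0$. Add a state $s_0$ that pays $\xi-\tilde\gamma v$ and moves to one of the two inputs. The agent chooses the input if $\mathrm{op}=\max$, and a fair coin chooses it if $\mathrm{op}=M$. The value of $s_0$ is $v+\mathrm{op}(\varphi(X),\varphi(Y))$.

Give $s_1$ the action $[x-\tilde\gamma v\to s_0]$, and let the output action be $[\xi-\tilde\gamma Cx^A\to s_I]$. The length is $L_1=I+2$. The output is
$$v+\varphi'(0)^2\,\tilde\gamma A\,Cx^{A-1}\,\mathrm{op}(X,Y)+O(X^2+Y^2).$$

By (2), the slopes obtainable in this way form a coset of the dense group $\Gamma$. Choose $\theta_1\in(1/2,1)$ in that coset.

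Every required slope $\theta_1g$ is at least $2^{-D-1}$, so its $x$ satisfies $x^{1-A}\le2^{D+1}\varphi'(0)^2C$. Here $A$, $D$ and $\varphi$ do not depend on $\nu$, while $C\to0$. For large $\nu$ we therefore have $x\le v$ and $Cx^A\le v$ for all required slopes. All rewards then lie in $[-v,v]$. ∎

A *form* is an expression built from variables and the constant $0$ using $\max$, $M$, and multiplication by elements of $\Gamma$. Forms are Lipschitz and positively homogeneous. Define
$$K_{g,g'}(X)=\begin{cases}gX,&X\ge0,\\ g'X,&X\le0.\end{cases}$$

**Lemma 2.** *For all $g,g'\in\Gamma$, the function $K_{g,g'}$ is a form. There is also a form $X\oplus Y$ with $X\oplus0=0\oplus X=X$.*

*Proof.* Let $\sigma=\omega^{\mu D}$ and $\sigma'=(1-\omega)^{\mu D}$. Since $\omega^\mu$ is rational, $\sigma\in\Gamma$. Since $\omega<1/2$, we have $\sigma<\sigma'$.

Let $F(X,Y)$ be the result of applying $M(X,\cdot)$ to $Y$ exactly $\mu D$ times. Then
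$$F(\cdot,0)=K_{1-\sigma',\,1-\sigma},\qquad F(0,\cdot)=K_{\sigma,\sigma'}.$$
Let $\psi$ be the $(D-1)$-fold iterate of $F(\cdot,0)$, and define the form
$$E(X,Y)=F\big((1-\sigma)^{-D}\psi(X),\;Y/\sigma\big).$$
It satisfies $E(\cdot,0)=K_{a,1}$ and $E(0,\cdot)=K_{1,a'}$, where
$$a=\Big(\frac{1-\sigma'}{1-\sigma}\Big)^D<1,\qquad a'=\frac{\sigma'}{\sigma}>1 .$$

Hence $X\oplus Y=\max\{E(X,Y),E(Y,X)\}$ is the identity on both axes. Iterating the two restrictions of $E$ shows that $K_{a^j,1}$ and $K_{1,a'^j}$ are forms. For large $j$,
$$K_{g,g'}=\max\{gK_{1,a'^j},\;g'K_{a^j,1}\}.\qquad∎$$

We use only the following consequence of the Lipschitz property of $\oplus$. Reading repeated $\oplus$ from left to right,
$$X_1\oplus X_2\oplus X_3=X_i+O\Big(\sum_{l\ne i}|X_l|\Big)\qquad(i=1,2,3). \tag{3}$$

### 4.3 A Monotone Network That Multiplies Time

Fix a small $\varepsilon\in\Gamma$ and put $G_j=\varepsilon^{-4/(\kappa_j-2)}$. The number $4/(\kappa_j-2)$ is one of $2,4,8,12$, so $G_j\in\Gamma$ and $G_j\ge\varepsilon^{-2}$.

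The network has registers $o,p,q,h$, a clock $(c_b)_{b\in\mathbb Z_6}$, and two registers $y_j,z_j$ for each instruction. Define the *launch forms*
$$P_{i,b}=K_{\varepsilon^{10},\,\varepsilon^{-2}}\big(z_i\oplus\varepsilon o\oplus\varepsilon^{-1}c_b\big).$$
All registers are updated simultaneously:
$$\begin{aligned}
&o\leftarrow o,\qquad p\leftarrow\varepsilon^2p,\qquad q\leftarrow\varepsilon^4q,\qquad c_b\leftarrow\max\{o,\ \varepsilon^{-1}c_{b-1}\},\\
&z_j\leftarrow\max\big\{\varepsilon^5o,\ \ K_{G_j,\varepsilon^4}(z_j)\oplus p\oplus K_{\varepsilon^4,G_j/\varepsilon}(y_j)\big\},\\
&y_j\leftarrow\max\big\{o,\ \ K_{\varepsilon^8,G_j^2}(y_j)\oplus q,\ \ P_{i,b}\text{ with }\mathrm{next}(i,b)=j\big\},\\
&h\leftarrow\max\big\{o,\ \ P_{i,b}\text{ with }\mathrm{next}(i,b)=\text{halt}\big\}.
\end{aligned} \tag{4}$$
In the updates of $z_j$ and $y_j$, we call the first entry the *floor* and the second the *main form*.

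On input $n$, we label the initial time $t_0=3^n+1$, which is $4$ modulo $6$. The initial values are
$$p=\varepsilon^{2t_0+2},\quad q=-\varepsilon^{4t_0+4},\quad c_4=0,\quad y_{j_0}=\varepsilon^{10},\quad z_j=-\varepsilon^5\ \text{ for all }j, \tag{5}$$
and $-1$ in every other register. Only $p$ and $q$ depend on $n$.

The mechanism is as follows. When instruction $j$ starts at time $\tau$, the negative signal $z_j$ decays until it meets the more slowly decaying signal $p$ at time $2\tau$. There it changes sign and starts to grow. It reaches $1$ at time $\kappa_j\tau$ and launches the next instruction. The signal $y_j$ makes the same trip with the opposite sign and switches instruction $j$ off. It stays of order $z_j^2$, so it does not disturb the timing.

Let $\|x\|_f$ be the largest absolute value of a register occurring in the form $f$. A *perturbed orbit* is a sequence $(x(t))_{t\ge t_0}$ of register vectors such that:

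- each coordinate of $x(t_0)$ agrees with (5) up to relative error $\varepsilon$;
- whenever $\|x(t)\|_\infty\le2$, the vector $x(t+1)$ is obtained from (4) after changing each listed form $f$ by at most $\eta_t\|x(t)\|_f$, where $\sum_t\eta_t\le\varepsilon^{11}$.

**Lemma 3.** *If $\varepsilon$ is small enough, then for every $n$, every perturbed orbit satisfies $\|x(t)\|_\infty\le2$ at all times. If $n\notin\mathcal H$, then $h(t)<0$ at all times. If $n\in\mathcal H$, then $h(t)$ is positive at exactly one time and negative at all others.*

*Proof.* Write $X\approx Y$ for $X=Y(1+O(\varepsilon))$. All implicit constants depend only on $\oplus$. The proof is an induction on time, and the estimates below maintain the bound $\|x(t)\|_\infty\le2$.

*Autonomous registers.* The relative errors in $o,p,q$ have sum $O(\varepsilon)$, so
$$o(t)\approx-1,\qquad p(t)\approx\varepsilon^{2t+2},\qquad q(t)\approx-\varepsilon^{4t+4}.$$
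A form whose arguments vanish has no error. Thus $c_b(t)=0$ when $t\equiv b\pmod 6$, and $c_b(t)\approx-1$ otherwise.

*Launch forms.* By (3), and including the perturbation:

- if $t\not\equiv b$, then $P_{i,b}\approx-\varepsilon^{-3}$;
- if $t\equiv b$ and $z_i(t)=O(\varepsilon^2)$, then $P_{i,b}\approx-\varepsilon^{-1}$;
- if $t\equiv b$ and $z_i(t)\approx1$, then $P_{i,b}\approx\varepsilon^{10}$.

In the first two cases the launch form lies below $o$ and has no effect.

*Idle instructions.* Suppose $y_i(t)\in[-2,-1/2]$. The main forms of $y_i$ and $z_i$ are then $\approx G_i^2y_i(t)$ and $\approx G_iy_i(t)/\varepsilon$, both below their floors. Hence $z_i(t+1)\approx-\varepsilon^5$. Also $y_i(t+1)\approx-1$, unless a launch form is active.

*One instruction.* Say that $j$ *starts at* $\tau$ if, at time $\tau+1$, the numbers $y_j/\varepsilon^{10}$, $-y_i$ for $i\ne j$, and $-z_i/\varepsilon^5$ for all $i$ lie in $[1/2,2]$. By (5), $j_0$ starts at $3^n$.

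Suppose $j$ starts at $\tau\ge3$ and $T=\kappa_j\tau$ is an integer. Dropping the subscript $j$, we claim
$$\begin{aligned}
y(t)&\approx y(\tau+1)\,\varepsilon^{8(t-\tau-1)},& z(t)&\approx z(\tau+1)\,\varepsilon^{4(t-\tau-1)}&&(\tau<t<2\tau),\\
y(t)&\approx-G^{2(t-T)},& z(t)&\approx G^{t-T}&&(2\tau\le t\le T).
\end{aligned} \tag{6}$$

Let $\tau+2\le t\le T$, and assume (6) holds up to a factor $2$ at all earlier times of this stage. At those times every $z_i$ is $O(\varepsilon^2)$. So no launch form is active, and the other instructions stay idle.

Consider the main forms evaluated at time $t-1$. The table gives the magnitude of each later term divided by that of the first term.

| Range | $q$, in the form for $y$ | $p$, in the form for $z$ | $y$-term, in the form for $z$ |
|---|---|---|---|
| $\tau+2\le t\le2\tau$ | $\Theta(\varepsilon^{4(2\tau-t)-2})$ | $\Theta(\varepsilon^{2(2\tau-t)-1})$ | $\Theta(\varepsilon^{4(t-\tau)-3})$ |
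| $2\tau<t\le T$ | $O(\varepsilon^{4(t-2\tau)})$ | $O(\varepsilon^{2(t-2\tau)})$ | $O(\varepsilon^{2(T-t)+1})$ |

Each term has magnitude at least $\varepsilon^8$ times that of its register. The perturbation of a main form is therefore at most $\eta_{t-1}\varepsilon^{-8}$ times its largest term.

For $t\ne2\tau$, the first term dominates. By (3), each main form equals its first term up to a relative error controlled by the table and the perturbation. These errors sum to $O(\varepsilon)$ over all $t\ne2\tau$, uniformly in $\tau$.

For $t=2\tau$, the terms $q$ and $p$ dominate by a factor $\Omega(1/\varepsilon)$. This gives
$$y(2\tau)\approx-\varepsilon^{8\tau},\qquad z(2\tau)\approx\varepsilon^{4\tau}.$$
These values agree with (6), because $G^{2\tau-T}=\varepsilon^{4\tau}$.

The floor of $z$ never binds in these steps, since the main form is either $O(\varepsilon^9)$ or positive. The floor of $y$ can bind only at $t=T$, where it is also $\approx-1$. Multiplying the relative errors proves (6) at time $t$. For small $\varepsilon$ this implies the factor-$2$ hypothesis, and the induction closes.

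*Handover.* At time $T$, every $y_i$ is $\approx-1$. Exactly one launch form is active, namely $P_{j,b}$ with $b\equiv T$. If $\mathrm{next}(j,b)$ is an instruction, that instruction starts at $T$. If it is "halt", then $h(T+1)>0$ and all instructions stay idle forever. At all other times $h\approx-1$. The orbit thus follows the multiplier program. ∎

### 4.4 Proof of Theorem 2

*Compiling the network.* Fix $\varepsilon$ as in Lemma 3. Supply the constant $0$ by an extra register that starts at $0$ and copies itself.

Every element of $\Gamma$ is a product of elements of $\Gamma$ that are at least $2^{-D}$, and $\max(X,X)=X$. So all forms in (4) can be written as trees of gates from Lemma 1 with a common depth $\ell\ge1$. Put $L=\ell L_1$ and $\theta=\theta_1^\ell<1$.

Make each register a state. For each form $f$ in its update, give it the output action of the corresponding tree of gadgets. The gates are Lipschitz and positively homogeneous. Hence, if the registers have values $v+X$ at step $m-L$ and $X$ is small, this action has value
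$$Q_m=v+\theta f(X)+O(\|X\|_f^2). \tag{7}$$

*Initialization.* Add a path $d_1\to\dots\to d_L\to\bot$ whose last step pays $-r$ and whose other steps pay $0$. Then $V_m(d_1)=0$ for $m<L$, and $V_m(d_1)=-\Delta$ for $m\ge L$, with a constant $\Delta>0$.

Fix a small rational $\eta>0$. Give each register $i$ a *start action* $[\rho_i\to d_1]$, where $\rho_i$ is a positive rational such that
$$x_i(t_0):=(\rho_i^\alpha-v)/\eta$$
agrees with (5) up to relative error $\varepsilon$. For a coordinate that must be $0$, take $\rho_i=\xi$.

Only $\rho_p$ and $\rho_q$ depend on $n$, and they can be computed from $n$. Uniformly in $n$ we have $\rho_i=\xi+O(\eta)$, so $\rho_i\le r$ for small $\eta$. The start action has value $v+\eta x_i(t_0)$ for $1\le m\le L$. For $m>L$ and small $\eta$, its value is constant and at most $u(\xi-\tilde\gamma\Delta/2)<v$.

We next bound the form actions for $1\le m\le L$. Call the value of a state *nominal* if it is the value obtained when all registers equal $v$. Nominal values of registers and gadget states are positive.

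The number $Q_m$ is obtained by assigning $V_0=0$ to the states at distance $m$ from the action. Assigning their nominal values instead would give exactly $v$. Every gadget action is strictly increasing in its non-sink successors and has at least one such successor. Hence $Q_m<v$. These finitely many numbers depend on neither $\eta$ nor $n$.

For small $\eta$, the start actions are therefore optimal during the first $L$ steps.

*Simulation.* By induction, the register values are constant on each block $sL<m\le(s+1)L$, for $s=0,1,\dots$. Define $x$ on that block by
$$V_m(i)=v+\eta\,\theta^s\,x_i(t_0+s).$$

Suppose $\|x(t_0+s)\|_\infty\le2$. In the next block the form actions have values $v+O(\eta)$, so they beat the start actions. By (7), the vector $x(t_0+s+1)$ obeys (4) with error coefficient $\eta_{t_0+s}=O(\eta\theta^s)$.

Choose $\eta$ so small that these coefficients sum to at most $\varepsilon^{11}$. This choice does not depend on $n$. Then $x$ is a perturbed orbit, and Lemma 3 applies.

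In particular, $x$ is bounded, so every register converges to $v$. By continuity, every gadget state converges to its nominal value. Moreover, $V_m(h)<v$ for all $m$, except that when $n\in\mathcal H$ there are exactly $L$ consecutive steps with $V_m(h)>v$.

*Reading the output.* In $\mathcal G_n$, add a state $s^\star$ with two actions:
$$\textit{stay}=[0\to s^\star],\qquad \textit{enter}=[-\tilde\gamma v\to h].$$
Its value satisfies
$$V_{m+1}(s^\star)=\max\big\{(\tilde\gamma V_m(s^\star))^\alpha,\ \ u\big(\tilde\gamma(V_m(h)-v)\big)\big\}.$$

If $n\notin\mathcal H$, the second entry is always negative and the value remains $0$. If $n\in\mathcal H$, the value becomes positive, and the second entry is eventually negative forever. Iterating $X\mapsto(\tilde\gamma X)^\alpha$ from any positive number converges to $\bar v$. This proves part 2.

In $\mathcal G'_n$, let *stay* return to $s^\star$ along a zero-reward cycle of length $L+1$. If $n\notin\mathcal H$, all values on the cycle remain $0$, and the iteration converges. If $n\in\mathcal H$, then $V_m(s^\star)\to\bar v$ along the $L$ residue classes modulo $L+1$ that receive the pulse. Along the remaining class it stays $0$, so the iteration does not converge. This proves part 3. Part 1 holds by construction. ∎

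## 5 Consequences and Limits of the Lower Bound

### 5.1 Policies and the Inverse Reward Learning Problem

Reward learning in a BRSMG maximizes the log-likelihood of demonstrations under $\pi^*$. Once losses are allowed, this objective cannot in general be evaluated even at a given reward vector.

**Corollary 1.** *Fix the parameters and $r$ as in Theorem 2, and consider games with rational rewards in $[-r,r]$. Put $\bar p=1/(1+e^{-\bar v})$.*

1. *Even when (1) is promised to converge, no algorithm approximates values with error below $\bar v/2$, policies with total variation error below $(\bar p-\frac12)/2$, or log-likelihoods of one-step demonstrations with error below $\frac12\log(2\bar p)$.*
2. *The set of games in which (1) converges at level $1$ is not recursively enumerable. Thus every effectively checkable sufficient condition for convergence misses some convergent game.*

*Proof.* In $\mathcal G_n$ we have $Q^*(s^\star,\textit{enter})=0$ and $Q^*(s^\star,\textit{stay})=V^*(s^\star)$. So *stay* has probability $\bar p$ if $n\in\mathcal H$ and $1/2$ otherwise. If actions are duplicated, use equally many copies of these two.

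The opponent is uniform in both cases. Hence the two possible log-likelihoods of a demonstration that stays once differ by $\log(2\bar p)$. Any of the approximations in part 1 would decide $\mathcal H$.

For part 2, an enumeration of the convergent games would enumerate the complement of $\mathcal H$ through the games $\mathcal G'_n$. This would make $\mathcal H$ decidable. ∎

### 5.2 Why Exact Rewards Are Needed

Our gadgets use exact rational rewards. The next result shows that some such tuning is unavoidable. Let $\mathcal B_\zeta$ be the operator obtained by adding $\zeta$ to all of the agent's rewards. Fix a state $s$, and put
$$\Phi(\zeta)=\limsup_m\,(\mathcal B_\zeta^m0)(s).$$

**Theorem 3.** *Let $\alpha,\beta<1$, let the rewards be rational, and let the parameters and the opponent's policy be computable. There is an algorithm that, given access to the digits of $\zeta$, approximates $\Phi(\zeta)$ to any requested precision for all but countably many real $\zeta$.*

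*Proof.* Take rationals $\zeta_1<\zeta_2$. Since $\alpha,\beta<1$, we can find a cube around $0$ that both $\mathcal B_{\zeta_1}$ and $\mathcal B_{\zeta_2}$ preserve. Raising all outcomes of a lottery strictly raises its CPT value. So on this cube, the coordinates of $\mathcal B_{\zeta_2}-\mathcal B_{\zeta_1}$ have a positive, computable minimum.

On a sufficiently fine finite grid containing $0$, we can therefore compute a self-map that lies between the two operators. Its orbit from $0$ is eventually periodic. By monotonicity of the two operators, this orbit lies between their orbits. Its upper limit at $s$ is thus a computable number in $[\Phi(\zeta_1),\Phi(\zeta_2)]$.

The function $\Phi$ is nondecreasing. Applying this procedure to intervals on the left and right of $\zeta$ gives lower and upper bounds on $\Phi(\zeta)$. Move the intervals toward $\zeta$ until the bounds agree to the requested precision. This terminates at every continuity point of $\Phi$, and a monotone function has only countably many discontinuities. ∎

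## 6 Conclusion

For rational $\alpha,\gamma,\tilde\gamma\in(0,1)$, the reward bound in the BRSMG convergence theorem can be lowered from $1$ to $0$. Under any negative bound, no algorithm approximates the horizon limit, the policy or the demonstration likelihood on all convergent instances. General guarantees for agents who face losses therefore require further assumptions, a perturbation of the rewards, or a different definition of the value. Whether uncomputability persists without probability weighting remains open.

## References

- Balaji, N.; Kiefer, S.; Novotný, P.; Pérez, G. A.; and Shirmohammadi, M. 2019. On the complexity of value iteration. *ICALP*.
- Blondel, V. D.; Bournez, O.; Koiran, P.; Papadimitriou, C. H.; and Tsitsiklis, J. N. 2001. Deciding stability and mortality of piecewise affine dynamical systems. *Theoretical Computer Science* 255.
- Brihaye, T.; Chatterjee, K.; Mohr, S.; and Weininger, M. 2025. Risk-aware Markov decision processes using cumulative prospect theory. arXiv:2505.09514.
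- Conway, J. H. 1972. Unpredictable iterations. *Proceedings of the Number Theory Conference*, Boulder.
- Durand-Lose, J. 2005. Abstract geometrical computation: Turing-computing ability and undecidability. *CiE*.
- Goldschlager, L. M. 1977. The monotone and planar circuit value problems are log space complete for P. *SIGACT News* 9.
- Graça, D. S.; and Zhong, N. 2015. An analytic system with a computable hyperbolic sink whose basin of attraction is non-computable. *Theory of Computing Systems*. arXiv:1409.1163.
- Guo, J.; and He, X. D. 2021. Recursive utility with investment gains and losses: Existence, uniqueness, and convergence. arXiv:2107.05163.
- Kilian, J.; and Siegelmann, H. T. 1996. The dynamic universality of sigmoidal neural networks. *Information and Computation* 128.
- Lin, K.; Jie, C.; and Marcus, S. I. 2018. Probabilistically distorted risk-sensitive infinite-horizon dynamic programming. *Automatica* 97.
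- Lin, K.; and Marcus, S. I. 2013. Dynamic programming with non-convex risk-sensitive measures. *American Control Conference*.
- Madani, O.; Hanks, S.; and Condon, A. 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147.
- Marinacci, M.; and Montrucchio, L. 2010. Unique solutions for stochastic recursive utilities. *Journal of Economic Theory* 145.
- Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.
- Ramasubramanian, B.; Niu, L.; Clark, A.; and Poovendran, R. 2021. Reinforcement learning beyond expectation. arXiv:2104.00540.
- Siegelmann, H. T.; and Sontag, E. D. 1995. On the computational power of neural nets. *Journal of Computer and System Sciences* 50.
- Suilen, M.; and Pérez, G. A. 2026. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698.
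- Tian, R.; Sun, L.; and Tomizuka, M. 2021. Bounded risk-sensitive Markov games: Forward policy design and inverse reward learning with iterative reasoning and cumulative prospect theory. *AAAI*. arXiv:2009.01495.
- Tversky, A.; and Kahneman, D. 1992. Advances in prospect theory: Cumulative representation of uncertainty. *Journal of Risk and Uncertainty* 5.
- Varonka, A.; and Watanabe, K. 2025. On piecewise affine reachability with Bellman operators. arXiv:2502.19923.
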